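# Sharp rates of outlier bias in longitudinal clinical trials with intermittent missing outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants in longitudinal trials skip visits, and some of the records they leave are wrong. We determine how much bias a fraction $\epsilon$ of wrong records must cause in the average treatment effect under jump-to-reference imputation, when the control data are missing at random with an unknown mechanism. Outside two boundary cases, the minimax asymptotic bias has exact order $\epsilon^{1-1/m}+\Delta\epsilon^{\gamma}$. Here $m$ is the number of moments of the endpoint, $\Delta$ measures the imbalance of missingness between the groups, and $\gamma\in(1/2,1]$ is explicit. Suppose that we know only that the probability of a complete record is at least $q<1/2$, and that the number of visits exceeds an explicit bound. Then
$$\gamma=\frac12+\min_{x>0}\frac{\operatorname{arsinh}\{\sqrt{q/(1-q)}\,\cosh x\}}{2x}.$$
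We also find the exact exponent for every number of equally bounded chains of missingness patterns. One likelihood estimator with capped weights attains all these rates, without smoothness assumptions or a model for missingness. The term $\Delta\epsilon^\gamma$ is unavoidable even when the outcomes follow linear sequential regressions with symmetric errors.

**Keywords:** Contamination; control-based imputation; longitudinal clinical trial; minimax bias; non-monotone missingness.

## 1 Introduction

### 1.1 Outliers and missed visits in clinical trials

The primary endpoint of a longitudinal trial is usually missing for some participants. Control-based imputation fills it in from control participants with the same observed data (Carpenter et al., 2013). The control group is assumed to be missing at random (MAR; Rubin, 1976). A faulty control record can therefore affect the imputed outcomes of many other participants.

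Mehrotra et al. (2012) use robust regression to analyze imputed data. Liu et al. (2022) make the imputation robust as well. They work with the jump-to-reference (J2R) version of the average treatment effect (ATE), and assume linear sequential regressions, symmetric errors and monotone dropout. They close by asking for an extension to intermittent missingness, in which participants miss a visit and later return. This raises a question about all possible methods: how much protection against outliers is attainable once visits can be skipped?

### 1.2 Robust estimation with incomplete data

Huber (1964) measures robustness by the worst bias that a fraction $\epsilon$ of arbitrary observations can cause. For a mean with $m$ moments and complete data, the best order is $\epsilon^{1-1/m}$.

Ma et al. (2024) obtain minimax rates for contaminated data that are otherwise missing completely at random. They also study contamination of the missingness mechanism alone, a problem pursued in high dimensions by Verchand et al. (2026). Chérief-Abdellatif and Näf (2025) treat parametric models with missing values and outliers.

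Under general non-monotone MAR, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) show that nonparametric likelihood methods keep their complete-data rates in Hellinger distance. Zou et al. also bound the bias by a multiple of $\epsilon$ when the mechanism is contaminated. That kind of contamination changes which values are seen, but it creates no false values. To our knowledge, the sharp rate with arbitrary false records has not been published.

### 1.3 Our contribution: the exact bias rate

We give an estimator and prove that its worst bias is optimal up to constant factors. The rate contains an exponent $\gamma$ that varies continuously with the probability of a complete record. In the Hellinger theory this probability affects only constants. For example, take a bounded endpoint, seven visits, imbalanced groups and a complete-record probability of at least $1/5$. The best possible bias has order $\epsilon$ under monotone dropout and order $\epsilon^{5/6}$ under intermittent missingness.

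We then prove the lower bound inside the imputation model of Liu et al. (2022). When $\gamma<1$, no extension of their method to general MAR data can have bias uniformly linear in $\epsilon$.

The main tool is a weak-type inequality for the missing-data information operator at its critical Lebesgue exponent. Several ingredients have antecedents:

- The reduction of minimax bias to two indistinguishable laws is classical (Donoho and Liu, 1988; Chen et al., 2018).
- The constant behind the formula in the abstract occurs in the $L^p$ theory of Markov generators (Liskevich and Semenov, 1996).
- Our least favorable laws draw on the dependence on $p$ of $L^p$ spectra on trees (Figà-Talamanca and Nebbia, 1991).
- Our treatment of nested patterns is a form of the maximum principle for ultrametric matrices (Dellacherie et al., 2014).

Section 2 describes a motivating trial, and Section 3 sets up the problem. Section 4 defines the estimator. Section 5 states the theorems, Section 6 evaluates the exponents, and Section 7 concludes. All proofs are in the supplementary material.

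## 2 A motivating application

Liu et al. (2022) analyze CD4 counts from Study 193A of the AIDS Clinical Trial Group at five follow-up times. Only 34 of the 320 reference participants have a complete record. To obtain monotone data, the analysis discards every measurement taken after a participant's first gap.

This deletion need not preserve MAR, because MAR allows the chance of a gap to depend on any observed value. An analysis that assumes only MAR for the original records has to deal with the non-monotone patterns. Section 6 shows that a complete-record rate near one in ten lies well inside the range where this changes the attainable order of bias.

## 3 Basic setup

Each group $A=a\in\{0,1\}$ has $n$ participants. Let $X$ be a vector of baseline covariates and $H=(X,Y_1,\dots,Y_t)$ the full trajectory. The pattern $R\subseteq\{1,\dots,t\}$ lists the attended visits. A record is $(R,H_R)$, where $H_r=(X,(Y_s)_{s\in r})$. The subscript $*$ denotes the complete pattern.

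Let $P$ be the control law of $H$, and $P_r$ the law of $H_r$. The law of a record in group $a$ is $Q_a=(Q_{a,r})_r$, where $Q_{a,r}(\cdot)=\mathbb P(R=r,H_r\in\cdot\mid A=a)$. The target is $\tau=\mathbb E(Y_t\mid A=1)-\mathbb E(Y_t\mid A=0)$.

### 3.1 Jump-to-reference with intermittent missingness

Fix $q\in(0,1)$, $m\in(1,\infty]$ and $\Delta\ge0$. Put $h_r(H_r)=\mathbb E(Y_t\mid H_r,A=0)$ if $t\notin r$, and $h_r=Y_t$ otherwise.

**Assumption 1 (MAR in the control group).** Almost surely, $\mathbb P(R=r\mid H,A=0)=\pi_r(H_r)$ for every $r$, and $\pi_*(H)\ge q$.

**Assumption 2 (J2R mean model).** For $t\notin r$, $\mathbb E(Y_t\mid H_r,R=r,A=1)=h_r(H_r)$.

For monotone patterns, Assumption 2 is the J2R condition of Liu et al. (2022). The two assumptions give
$$\tau=\sum_r\int h_r\,d(Q_{1,r}-Q_{0,r}).\tag{1}$$

**Assumption 3 (Moments and imbalance).** The $L^m$ norms of $Y_t$ in the control group and of $Y_t\mathbb I(t\in R)$ in the treatment group are at most one. For $t\notin r$, $|Q_{1,r}-Q_{0,r}|\le\Delta P_r$ as measures.

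The last condition is an overlap requirement. It holds with $\Delta=0$ when treatment affects neither outcomes nor attendance.

Let $\mathcal M_\infty$ be the model defined by Assumptions 1–3. It allows every pattern. A trial may allow fewer, so we also consider submodels. A *chain* is a family of incomplete patterns that is totally ordered by inclusion.

**Assumption 4 ($k$ chains).** The incomplete control patterns lie in given disjoint chains $\mathcal C_1,\dots,\mathcal C_k$, and $\sum_{r\in\mathcal C_i}\pi_r\le(1-q)/k$ almost surely for each $i$.

Let $\mathcal M_k$ be the model defined by Assumptions 1–4. Monotone dropout is the case $k=1$.

**Example 1 (One skipped visit, then possible dropout).** Take $k=t$, and let $\mathcal C_i$ consist of the patterns $\{1,\dots,j\}\setminus\{i\}$ for $i\le j\le t$. Assumption 4 then bounds the probability that visit $i$ is the first one missed.

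We observe independent records from $(1-\epsilon)Q_a+\epsilon G_a$, where $G_0$ and $G_1$ are arbitrary. For $1\le k\le\infty$, the minimax asymptotic bias is
$$B_k(\epsilon)=\inf_{(\hat\tau_n)}\ \sup_{\mathcal M_k,\,G_0,\,G_1}\ \limsup_{n\to\infty}\mathbb E|\hat\tau_n-\tau|.$$

### 3.2 Existing methods and their limits

If $\pi_*$ is known, weighting the complete records recovers $P$, and contamination moves the result by $O(\epsilon/q)$ in total variation. Sun and Tchetgen Tchetgen (2018) estimate the weights from a parametric model.

Without such a model, the analysis rests on the information operator of Robins et al. (1994),
$$Mu=\sum_r\pi_rE_ru,\qquad E_ru=\mathbb E(u\mid H_r,A=0);\tag{2}$$
see Xu et al. (2025) for a recent account. It is bounded below by $q$ in $L^2$. Contamination, however, is small in $L^1$, and passing through $L^2$ gives only the order $\epsilon^{1/2}$. The triangle inequality gives $\|Mu\|_1\ge(2q-1)\|u\|_1$, which says nothing when $q\le1/2$. The exact rate is governed by a Lebesgue exponent between one and two.

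## 4 Proposed robust method

The method estimates the control law by nonparametric likelihood, while limiting how many participants one complete record can represent. Fix a cap $W\ge2/q$, and put $T=\epsilon^{-1/m}$.

**Step 1.** Round every observed coordinate toward zero to a multiple of $2^{-j_n}$, and clip it to $[-j_n,j_n]$. Let the integer $j_n$ tend to infinity so slowly that the number of possible rounded records is $o(n)$. Write $\hat Q_a$ for the empirical law of the rounded records. Write $g$ for the rounded endpoint clipped to $[-T,T]$.

**Step 2.** Let $\hat P$ maximize
$$\sum_r\sum_{x_r}\hat Q_{0,r}(x_r)\log F_r(x_r)-\sum_xF(x)\quad\text{over measures }0\le F\le W\hat Q_{0,*}.\tag{3}$$
Here $F_r$ is the marginal of $F$. Records that match no complete control record are omitted from the first sum.

**Step 3.** If $t\in r$, put $\hat h_r=g$. If $t\notin r$, let $\hat h_r(x_r)$ be the conditional mean of $g$ under $\hat P$, or zero if $\hat P_r(x_r)=0$. Report
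$$\hat\tau=\sum_r\int\hat h_r\,d(\hat Q_{1,r}-\hat Q_{0,r}).$$

**Remark 1 (Tuning and computation).** Problem (3) is a concave maximization over a box in at most $n$ variables. The method does not use $k$, the chains or $\Delta$. A larger cap $W$ changes only the constant in the bound below. For a bounded endpoint $T=1$, so $\epsilon$ need not be known either.

## 5 Theoretical properties and minimax optimality

Put $\beta=q/(1-q)$. For $b,w>0$, let $\rho=\rho(b,w)$ be the smaller root of
$$(1-b\rho)(1-w\rho)=\beta(1+b)(1+w)\rho.\tag{4}$$
Let $\mathcal B_k=\{(k-j)/j:j\in\mathbb N,\ 1\le j<k/2\}$ for finite $k$, and let $\mathcal B_\infty=(1,\infty)$. With $\inf\emptyset=\infty$, define
$$\gamma_k=\min\left\{1,\ \inf_{b\in\mathcal B_k,\ w>1}\frac{\log(1/\rho)}{\log(bw)}\right\}.\tag{5}$$

**Proposition 1.** *We have $1/2<\gamma_k\le1$. Moreover, $\gamma_k<1$ exactly when $\beta<1-2/k$, and the infimum in (5) is then attained. For $q<1/2$,*
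$$\gamma_\infty=\frac12+\min_{x>0}\frac{\operatorname{arsinh}(\sqrt\beta\cosh x)}{2x}.\tag{6}$$
*In this case (5) is attained at $b=w=b_q:=e^{2x}$, where $x$ is the smallest minimizer in (6).*

Throughout, $c$ and $C$ are positive constants that depend only on $q,k,t,m$ and $W$.

**Theorem 1 (Upper bound).** *Let $1\le k\le\infty$. Exclude the two boundary cases $\beta=1-2/k$ and $1-1/m=\gamma_k<1$. For every law in $\mathcal M_k$, every $\epsilon\in(0,1)$ and all $G_0,G_1$, the estimator of Section 4 satisfies*
$$\limsup_{n\to\infty}\mathbb E|\hat\tau-\tau|\le C\left\{\epsilon^{1-1/m}+\Delta\,\epsilon^{\min(\gamma_k,\,1-1/m)}\right\}.$$

When $\gamma_k<1$, put $\ell=k$ for finite $k$, and $\ell=\lceil b_q\rceil+3$ for $k=\infty$. A *non-nested family* consists of $\ell$ patterns, none contained in another, with one from each chain if $k$ is finite.

**Theorem 2 (Exact rate).** *Let $0\le\Delta\le1$. If $\gamma_k<1$, suppose that some non-nested family has a member that omits visit $t$. Then $B_k(\epsilon)\ge c(\epsilon^{1-1/m}+\Delta\epsilon^{\gamma_k})$ for all small $\epsilon$. Hence, outside the two boundary cases,*
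$$B_k(\epsilon)\asymp\epsilon^{1-1/m}+\Delta\,\epsilon^{\gamma_k}.\tag{7}$$

The pattern condition holds in Example 1 for every number of visits. It holds in $\mathcal M_\infty$ as soon as $\binom{t}{\lfloor t/2\rfloor}\ge\lceil b_q\rceil+3$. In both cases the number of visits stays fixed as $\epsilon\to0$.

The proof explains formula (5). An error in the fitted probability of one trajectory can be offset by errors of the opposite sign on trajectories that share an incomplete record with it. Those errors are offset in turn. Each round multiplies the affected probability mass by $bw$ and the relative error by $-\rho$. After $L$ rounds, contamination of size $(bw)^{-L}$ has produced an error of size $\rho^L$ on a fixed fraction of the population.

Two consequences of (7) matter in practice. First, the second term disappears when the groups are balanced, so a study of robustness under the null hypothesis can miss it entirely. Second, for fixed $\Delta>0$ and $\gamma_k<1$, moments beyond order $1/(1-\gamma_k)$ do not improve the rate.

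One might hope that symmetric errors remove the second term. They do not. Let $B_k^{\rm sym}$ be the minimax bias in the following submodel of $\mathcal M_k$. Every control outcome is a linear function of its history plus an error that is symmetric given that history. The last error is normal and independent of the history.

**Theorem 3 (Linear regressions with symmetric errors).** *Let $m<\infty$, $0\le\Delta\le1$ and $\gamma_k<1$. Suppose that all members of some non-nested family omit visit $1$ and contain visit $t$. Then $B_k^{\rm sym}(\epsilon)\ge c\Delta\epsilon^{\gamma_k}$ for all small $\epsilon$. If $\Delta>0$ is fixed and $1-1/m>\gamma_k$, then $B_k^{\rm sym}(\epsilon)\asymp\epsilon^{\gamma_k}$.*

In $\mathcal M_\infty$, two more visits than in Theorem 2 suffice for this condition.

## 6 Numerical values and the HIV trial

Table 1 evaluates (5) and (6).

**Table 1.** Bias exponents, and a number of visits sufficient for Theorem 2 in $\mathcal M_\infty$.

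| $q$ | $\gamma_3$ | $\gamma_5$ | $\gamma_{10}$ | $\gamma_\infty$ | Visits |
|---|---|---|---|---|---|
| 0.1 | 0.884 | 0.778 | 0.740 | 0.737 | 6 |
| 0.2 | 0.975 | 0.884 | 0.841 | 0.833 | 7 |
| 0.3 | 1 | 0.960 | 0.917 | 0.904 | 7 |
| 0.4 | 1 | 1 | 0.979 | 0.960 | 8 |

At $q=1/5$, the minimum in (6) occurs at $\sinh x=2$ and gives exactly $5/6$.

Consider a design like Study 193A, with five visits, $q=0.1$ and a fixed imbalance $\Delta>0$. The ten two-visit patterns are non-nested, so $\mathcal M_\infty$ contains a model $\mathcal M_{10}$. For every $m\ge4$, the bias exponent therefore lies between $\gamma_\infty\approx0.737$ and $\gamma_{10}\approx0.740$. Under monotone dropout it would be $1-1/m$. These figures describe the worst case over the design. They do not estimate the bias in the actual study.

## 7 Conclusion

Skipped visits can change the order of the bias that outliers cause. We have found that order under control-based imputation and given a concave program that attains it. Linear regressions with symmetric errors do not prevent the loss.

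The lower bounds use the full generality of MAR. They do not apply if the mechanism is known, or if attendance may depend only on earlier observations. Where such a restriction is credible, it has real value for robustness.

Several questions remain. We have not determined the exact order in the two boundary cases. In $\mathcal M_\infty$ with few visits, we only bracket the exponent. Finally, Theorem 1 concerns asymptotic bias, and a practical analysis of continuous outcomes would need smoothing in place of the simple grid of Step 1.

# Supplementary material

Section S1 studies the exponent. Section S2 proves the upper bound, and Section S3 proves the lower bounds.

For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$. A *cell* of pattern $r$ is a set of trajectories with a common value of $H_r$. A mechanism is *admissible* on a set if it satisfies Assumption 1 there, and also Assumption 4 when $k$ is finite. We write $Q(P,\pi)=(\pi_rP_r)_r$.

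The operator (2) may be formed under any finite measure on such a set. It is self-adjoint, positive semidefinite and an $L^1$ contraction, and $M1=1$.

## S1 The exponent

### S1.1 Proof of Proposition 1

Let $\phi(\rho)$ be the left side of (4) minus the right side. It is positive at $0$ and negative at $1/b$ and $1/w$. Hence the smaller root is the unique positive root with
$$b\rho<1,\qquad w\rho<1,\tag{S1}$$
and the other root is $1/(bw\rho)$.

Let $b,w>1$. Since $bw\rho^2<1$, the ratio in (5) exceeds $1/2$. It is below one exactly when the larger root is below one. This is equivalent to $\phi(1)>0$, that is,
$$(b-1)(w-1)>\beta(b+1)(w+1).$$
This inequality holds for some $b\in\mathcal B_k$ and $w>1$ exactly when $\beta<1-2/k$.

For fixed $b$, the ratio is at least one for $w$ near $1$. It tends to one as $w\to\infty$, because $w\rho\to1/\{1+\beta(1+b)\}$. Thus, for finite $k$, an infimum below one is attained.

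For $k=\infty$, rewrite (4) as
$$1/\rho+bw\rho=b+w+\beta(1+b)(1+w).$$
For fixed $bw$, the right side is smallest at $b=w$, and the left side decreases in $\rho$ on the range (S1). So we may take $b=w=e^{2x}$. With $b\rho=e^{-2y}$, equation (4) becomes $\sinh y=\sqrt\beta\cosh x$, and the ratio is $(x+y)/(2x)$. This tends to infinity as $x\to0$ and to one as $x\to\infty$. An infimum below one is therefore attained, which proves (6). Attainment also gives $\gamma_k>1/2$. $\square$

### S1.2 A scalar inequality

For finite $k$, let $\mathcal V_k$ be the class of random variables that are uniform on a list of $k$ real numbers, with repeats allowed. Let $\mathcal V_\infty$ be the class of all finitely supported random variables. When $\gamma_k<1$, put
$$p=1/\gamma_k\in(1,2),\qquad \sigma=p-1,\qquad f(v)=\operatorname{sgn}(v)|v|^\sigma(1+v).$$
The function $f$ is negative only on $(-1,0)$ and is strictly convex on $(-\infty,0)$. It grows like $|v|^p$, and $f(v)\ge v$ for $v\ge0$.

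**Lemma S1.** *Suppose $\gamma_k<1$. There are finitely many intervals $[\theta_0,\theta_1]$, with $0<\theta_0<\theta_1$, such that every $V\in\mathcal V_k$ with $\mathbb EV=\beta$ satisfies, for at least one of them,*
$$\mathbb P(V\in I)\le C\,\mathbb Ef(V),\qquad I=[-1,-\theta_0]\cup[0,\theta_1].\tag{S2}$$
*In particular, $\mathbb Ef(V)\ge0$.*

*Proof.* **(i) At most two values.** If $V$ has no mass in $(-1,0)$, then $\mathbb Ef(V)>0$. Otherwise write its values as $-\vartheta$ and $\vartheta/\rho$, where $0<\vartheta<1$ and $\rho>0$. Write their probabilities as $b/(1+b)$ and $1/(1+b)$. The condition on the mean is
$$\vartheta(1-b\rho)=\beta(1+b)\rho.$$
Put $w=(1-\vartheta)/(\vartheta+\rho)$, so that $\vartheta=(1-w\rho)/(1+w)$. Then (4) and (S1) hold, and
$$(1+b)\,\mathbb Ef(V)=\vartheta^\sigma(\vartheta+\rho)(\rho^{-p}-bw).$$

Suppose $\mathbb Ef(V)\le0$, so that $bw\rho^p\ge1$. Since $bw\rho^2<1$, we get $\rho<1$ and then $bw\rho>1$. By (S1), $b,w>1$, so $b\in\mathcal B_k$. Definition (5) now gives $bw\rho^p\le1$.

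Thus $\mathbb Ef(V)\ge0$. In the case of equality, the positive value of $V$ exceeds the absolute value of the negative one.

**(ii) Finite $k$.** The function $\sum_if(v_i)$ attains its minimum on the hyperplane $\sum_iv_i=k\beta$. We show that every minimizer has at most two distinct coordinates.

No coordinate is zero. Otherwise, lowering it by a small $\eta$ and raising a positive coordinate by $\eta$ would change the sum by $-\eta^\sigma+O(\eta)<0$. All negative coordinates are equal, by strict convexity.

Suppose that $v$ and $\alpha v$ are positive coordinates, with $\alpha>1$. Minimality requires $f'(v)=f'(\alpha v)$ and $f''(v)+f''(\alpha v)\ge0$. The first condition gives $pv=\sigma(1-\alpha^{\sigma-1})/(\alpha^\sigma-1)$. Substituting this into $f''(v)=\sigma v^{\sigma-2}(pv-1+\sigma)$ yields
$$f''(v)+f''(\alpha v)=\frac{\sigma v^{\sigma-2}\alpha^{\sigma-1}}{\alpha^\sigma-1}\left\{\alpha^{1-\sigma}-\alpha^{\sigma-1}-(1-\sigma)(\alpha-\alpha^{-1})\right\}.$$
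This is negative, because $\sinh\{(1-\sigma)x\}<(1-\sigma)\sinh x$ for $x>0$. The contradiction shows that all positive coordinates are equal.

By (i), the minimum is nonnegative. Each zero of $\sum_if(v_i)$ is then a minimizer, so its values are $-\vartheta$ and $\vartheta/\rho$ with $\rho<1$. Choose $\vartheta<\theta_0<\theta_1<\vartheta/\rho$. On a neighborhood of that zero, no coordinate lies in $I$, so (S2) holds. Finitely many such neighborhoods cover the compact set of zeros. Outside them $\sum_if(v_i)\ge c$, so (S2) holds there too.

**(iii) $k=\infty$.** Let $\kappa=\min_{v>\beta}f(v)/(v-\beta)>0$. Apply (i) to each pair of points on opposite sides of $\beta$. This gives $D(v):=f(v)-\kappa(v-\beta)\ge0$ for all $v$.

The function $D$ is positive on $[0,\beta]$. By strict convexity it has at most one negative zero. By (i), the absolute value of that zero is less than the least positive zero. Choose $\theta_0<\theta_1$ strictly between these two numbers, taking the first to be $0$ if there is no negative zero. Then $D\ge c$ on $I$, and $\mathbb Ef(V)=\mathbb ED(V)\ge c\,\mathbb P(V\in I)$. $\square$

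## S2 The upper bound

### S2.1 Stability of the information operator

In this subsection, $\mu$ is a measure of mass at most $W$ on a finite set. The mechanism $\pi$ is admissible on its support. The operators $E_r$ and $M$, and all norms, are taken under $\mu$.

**Lemma S2.** *For every function $u$ there are variables $V_x\in\mathcal V_k$ with $|V_x|\le\max|u|$ such that*
$$Mu(x)=qu(x)+(1-q)\mathbb EV_x,\qquad\int\mathbb E\big[\psi(V_x)\{V_x-u(x)\}\big]\,d\mu(x)\le0$$
*for every nondecreasing $\psi$.*

*Proof.* For $k=\infty$, let $V_x=E_ru(x)$ with probability $\pi_r/(1-q)$ for each incomplete $r$. Let $V_x=u(x)$ with the remaining probability. The integral is zero, because $\pi_r\psi(E_ru)$ is constant on each cell of $r$.

For finite $k$, put $\omega_r=k\pi_r/(1-q)$ and
$$K_iu=u-\sum_{r\in\mathcal C_i}\omega_r(u-E_ru).$$
By Assumption 4, $K_iu(x)$ is an average of values of $u$. Let $V_x$ be uniform on $K_1u(x),\dots,K_ku(x)$. The formula for $Mu$ follows. It remains to show that every operator $K$ of this form satisfies
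$$\int\psi(Ku)(u-Ku)\,d\mu\ge0.$$

We use induction on the length of the chain. For the empty chain, $Ku=u$. Otherwise, work on one cell of the smallest pattern $r$. There $\omega=\omega_r$ and $\bar u=E_ru$ are constant. If $\omega=1$, then $Ku=\bar u$ and the integral vanishes.

If $\omega<1$, then $Ku=\omega\bar u+(1-\omega)v$ with $v=K'u$. Here $K'$ uses the remaining patterns, with their weights divided by $1-\omega$. The function $v$ has mean $\bar u$ on the cell, and $\psi(Ku)=\tilde\psi(v)$ for a nondecreasing $\tilde\psi$. Hence
$$\int\psi(Ku)(u-Ku)\,d\mu=\int\tilde\psi(v)(u-v)\,d\mu+\omega\int\{\tilde\psi(v)-\tilde\psi(\bar u)\}(v-\bar u)\,d\mu.$$
The first term is nonnegative by induction. The second has a nonnegative integrand. $\square$

**Lemma S3.** *Suppose that $\beta\ne1-2/k$, $|u|\le1/q$ and $\|Mu\|_1\le\delta$. Let $1\le s<\infty$, and exclude the case $1/s=\gamma_k<1$. Then $\|u\|_s\le C\delta^{\min(\gamma_k,1/s)}$, where $C$ may also depend on $s$.*

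*Proof.* Put $z(x)=\mathbb EV_x/\beta$, so that $u=Mu/q-z$. Lemma S2 gives
$$\int\mathbb E\{\psi(V_x)(V_x+z)\}\,d\mu\le\frac{\delta}{q}\sup_{|v|\le1/q}|\psi(v)|.\tag{S3}$$

**(i) The case $\beta>1-2/k$.** Take $\psi=\operatorname{sgn}$. If $z>0$, then $\mathbb E|V_x|\ge\beta z$. Also $\mathbb E\operatorname{sgn}(V_x)\ge-1+2/k$, since some value of $V_x$ is positive. The case $z<0$ is symmetric. So the integrand in (S3) is at least $(\beta-1+2/k)|z|$. Thus $\|u\|_1\le C\delta$, and the boundedness of $u$ gives the claim.

**(ii) The case $\beta<1-2/k$.** The power function alone gives no lower bound in (S3), because $\mathbb Ef(V)$ can vanish. We add a small jump to it. For $\lambda>0$, take
$$\psi(v)=\operatorname{sgn}(v)|v|^\sigma\{1+\eta\,\mathbb I(|v|>\lambda)\},$$
with $\eta>0$ chosen below. Where $z=0$, the integrand in (S3) is nonnegative. Elsewhere, put $V=V_x/z$ and $\theta=\lambda/|z|$. Then $\mathbb EV=\beta$, and the integrand equals
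$$|z|^p\{\mathbb Ef(V)+\eta J\},\qquad J=\mathbb E\{f(V)\mathbb I(|V|>\theta)\}.$$

Take the interval that Lemma S1 assigns to $V$. Since $f$ is bounded on $I$, (S2) gives a constant $C_1$ such that
$$\begin{aligned}
J&=\mathbb Ef(V)-\mathbb E\{f(V)\mathbb I(|V|\le\theta)\}\ge-C_1\mathbb Ef(V)&&\text{if }\theta\le\theta_1,\\
J&\ge\mathbb E\{f(V)\mathbb I(V>\theta)\}-C_1\mathbb Ef(V)&&\text{if }\theta\ge\theta_0.
\end{aligned}$$
With $\eta=1/(2C_1)$, the integrand is therefore nonnegative everywhere. If $\theta_0\le\theta\le\theta_1$, then (S2) and $f(v)\ge v$ for $v\ge0$ give
$$\mathbb Ef(V)+\eta J\ge c\big[\theta_1\mathbb P(0\le V\le\theta_1)+\mathbb E\{V\mathbb I(V>\theta_1)\}\big]\ge c\,\mathbb EV=c\beta.$$

Consider the points assigned to one interval. By (S3), those with $\lambda/\theta_1\le|z|\le\lambda/\theta_0$ have mass at most $C\delta\lambda^{-p}$. Sum this bound over a geometric sequence of $\lambda$ with ratio $\theta_1/\theta_0$, and then over the finitely many intervals. This yields $\mu(|z|>\lambda)\le C\delta\lambda^{-p}$. Markov's inequality for $Mu$ now gives
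$$\mu(|u|>\lambda)\le\min(W,\,C\delta\lambda^{-p}),\qquad0<\lambda\le1/q.$$
Integrating against $s\lambda^{s-1}d\lambda$ bounds $\|u\|_s^s$ by $C\delta^{s/p}$ if $s<p$, and by $C\delta$ if $s>p$. $\square$

### S2.2 The fitted control law

**Lemma S4.** *Let $P^\circ$ be a subprobability measure on a finite set $\Omega$ of rounded trajectories, and let $\pi$ be admissible on $\Omega$. Suppose $\|\hat Q_0-Q(P^\circ,\pi)\|\le\delta$. Let $\mu$ be the restriction of $\hat P$ to $\Omega$, and form $M$ from $\mu$ and $\pi$. Then there is a function $u$ with $|u|\le1/q$ such that*
$$\|P^\circ-\hat P-u\mu\|\le C\delta,\qquad\|Mu\|_{L^1(\mu)}\le C\delta.$$

*Proof.* Write $\hat Q=\hat Q_0$. The maximizer of (3) exists and is positive on the support of $\hat Q_*$. On this support put $\hat\pi_r=\hat Q_r/\hat P_r$ and $S=\sum_r\hat\pi_r$. The first-order conditions say that $S\ge1$, with equality unless $\hat P=W\hat Q_*$. In either case $\hat P\ge\hat Q_*$.

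Put $\tilde P=\min(P^\circ,\hat Q_*/q)$. The bound $\pi_*\ge q$ and the cap give
$$\|P^\circ-\tilde P\|\le\delta/q,\qquad\|\hat P-\mu\|\le W\delta.$$
Define $u$ by $\tilde P=(1+u)\mu$. The first claim follows. Also $0\le1+u\le1/q$, and $1+u\le1/(qW)\le1/2$ wherever $S>1$.

On a cell with $\mu_r>0$,
$$\mu_r\{\pi_rE_r(1+u)-\hat\pi_r\}=(\pi_r\tilde P_r-\hat Q_r)\frac{\mu_r}{\hat P_r}+\pi_r\frac{\tilde P_r}{\hat P_r}(\hat P_r-\mu_r).$$
The two fractions are at most $1$ and $1/q$, respectively. Summing absolute values over cells and patterns gives
$$Mu=(S-1)+e,\qquad\|e\|_{L^1(\mu)}\le C\delta.$$
Since $M$ is positive semidefinite,
$$0\le\int uMu\,d\mu\le-\frac12\int(S-1)\,d\mu+\frac1q\|e\|_{L^1(\mu)}.$$
Hence $\int(S-1)\,d\mu\le C\delta$, which proves the second claim. $\square$

### S2.3 Proof of Theorem 1

**(i) Rounding.** Let $P^n$ and $Q_a^n$ be the rounded versions of $P$ and $Q_a$. Let $\pi_r^n$ be the conditional mean of $\pi_r$ under $P$, given the rounded $H_r$. Then $Q_{0,r}^n=\pi_r^nP_r^n$. By martingale convergence,
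$$\eta_n^2:=\mathbb E_P\sum_r|\pi_r^n-\pi_r|\to0.$$

Let $\Omega$ consist of the rounded trajectories of positive probability on which the conditional mean of $\sum_r|\pi_r^n-\pi_r|$ is at most $\eta_n$. By Markov's inequality, $P^n(\Omega^c)\le\eta_n$. Let $P^\circ$ be the restriction of $P^n$ to $\Omega$.

For incomplete $r$ put $\pi_r^\circ=(\pi_r^n-\eta_n)_+$, and give the remaining probability to the complete pattern. On $\Omega$, an almost sure bound $\sum_{r\in\mathcal C}\pi_r\le a$ implies $\sum_{r\in\mathcal C}\pi_r^n\le a+\eta_n$, and hence $\sum_{r\in\mathcal C}\pi_r^\circ\le a$. Thus $\pi^\circ$ is admissible on $\Omega$. Since $|\sum_r\pi^n_r-1|\le\eta_n$ there, we also have $\|Q(P^\circ,\pi^\circ)-Q_0^n\|\le C\eta_n$.

Lemma S4 therefore applies with
$$\delta_n=\sum_a\|\hat Q_a-Q_a^n\|+C\eta_n\le4\epsilon+o_{\mathbb P}(1).$$
The last bound holds because an empirical law on $N$ points has expected $L^1$ error at most $\sqrt{N/n}$.

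**(ii) Imputation error.** For $t\notin r$, let $h_r^n$ be the conditional mean of $g$ under $P^n$, given the rounded $H_r$. On each cell of $r$ we have $\sum(\hat h_r-g)\hat P=0$. Therefore
$$P_r^n(\hat h_r-h_r^n)=\sum(\hat h_r-g)(P^n-\hat P),$$
with the sum taken over the cell. Let $1/s=1-1/m$. Lemma S4 and the inequalities of Hölder and Jensen give
$$\int|\hat h_r-h_r^n|\,dP^n\le CT\delta_n+2\|g\|_{L^m(\hat P)}\|u\|_{L^s(\mu)}.$$

For finite $m$, the cap and $|g|\le\min(T,|Y_t|)$ give $\|g\|_{L^m(\hat P)}^m\le W(1+T^m\delta_n)\le5W+o_{\mathbb P}(1)$. For $m=\infty$, $|g|\le1$. By Lemma S3,
$$\int|\hat h_r-h_r^n|\,dP^n\le C\epsilon^{\min(\gamma_k,1-1/m)}+o_{\mathbb P}(1).\tag{S4}$$

**(iii) The ATE.** By dominated convergence, $\mathbb E_P|g-Y_t|\to\mathbb E_P(|Y_t|-T)_+\le\epsilon^{1-1/m}$. The same bound holds for the observed endpoints in the treatment group. With martingale convergence, it also gives $\int|h_r^n-h_r|\,dP\le\epsilon^{1-1/m}+o(1)$.

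Replacing $\hat Q_a$ by $Q_a$ in Step 3 changes $\hat\tau$ by at most $T\delta_n$. By (1) and Assumption 3,
$$|\hat\tau-\tau|\le T\delta_n+2\epsilon^{1-1/m}+\Delta\sum_{r\not\ni t}\int|\hat h_r-h_r|\,dP+o(1).$$
Now apply (S4). Since $|\hat\tau|\le2T$, the resulting bound in probability gives the stated bound in expectation. $\square$

## S3 The lower bounds

Suppose that two laws in a model have effects $\tau$ and $\tau'$, and that $\|Q_a-Q_a'\|\le2\epsilon$ for $a=0,1$. The measure $(1-\epsilon)\max(Q_a,Q_a')$ then has mass at most one. Any probability measure above it is an $\epsilon$-contamination of both $Q_a$ and $Q_a'$. So every estimator, at every sample size, has expected error at least $|\tau-\tau'|/2$ under one of the two laws. Both lower bounds follow by constructing such a pair.

In each construction we specify only the records of the treatment group. Assumption 2 is met by drawing its missing values from the conditional control law.

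### S3.1 Two constructions

**Lemma S5.** *Let $\pi^0$ be admissible for a law $P'$, and form $M$ and all norms from $(P',\pi^0)$. Let $P=(1+U)P'$ be a probability measure, with $U>-1$. Then there are admissible mechanisms $\pi$ and $\pi'$ such that*
$$\|Q(P,\pi)-Q(P',\pi')\|\le\|MU\|_1+2^t\|U\|_2^2.$$

*Proof.* For incomplete $r$, put $U_r=E_rU$ and
$$\pi_r=\frac{\pi_r^0}{\max(1,1+U_r)},\qquad\pi_r'=(1+U_r)\pi_r.$$
Both are at most $\pi_r^0$, so both mechanisms are admissible. The two record laws agree on every incomplete pattern. On the complete pattern, their difference has $P'$-density
$$U-\sum_{r\ne*}\pi_r(U-U_r)=MU+\sum_{r\ne*}(\pi_r^0-\pi_r)(U-U_r).$$
Now use $0\le\pi_r^0-\pi_r\le|U_r|$ and the Cauchy–Schwarz inequality. $\square$

**Lemma S6.** *Suppose $\gamma_k<1$. Let $(b,w,\rho)$ attain (5), with $b=w=b_q$ if $k=\infty$. Let $r_1,\dots,r_\ell$ be pairwise non-nested subsets of a set $\mathcal J$ of visits. For every large $L$ there are a finitely supported law $P'$ of labels $(Z_s)_{s\in\mathcal J}$, a MAR mechanism $\pi^0$, a function $|u|\le1$ and an event $\mathcal L$ with the following properties.*

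1. *The only incomplete patterns are the $r_i$, and $\sum_i\pi_{r_i}^0\le1-q$. If $k$ is finite, each $\pi_{r_i}^0\le(1-q)/k$.*
2. *$\|Mu\|_1+\|u\|_2^2\le C(bw)^{-L}$.*
3. *$|\int_{\mathcal L}u\,dP'|\ge c\rho^L$, and $\mathcal L$ is determined by $Z_s$ for each $s\in\mathcal J\setminus r_1$.*

*Proof.* **(i) A weighted graph.** Put $a=(1-q)/(1+b)$. Place $\lceil b^i\rceil$ vertices on level $i$, for $0\le i\le L$. Join level $i$ downward to level $i+1$ as follows.

- If $k$ is finite, write $b=(k-j)/j$. Give each vertex on level $i$ exactly $k-j$ downward half-edges, and each vertex on level $i+1$ exactly $j$ upward half-edges. Match as many as possible, allowing multiple edges. Every edge has weight $(1-q)/k$.
- If $k=\infty$, represent the vertices on level $i$ by consecutive intervals of length $b$. Represent those on level $i+1$ by consecutive unit intervals, with both sequences starting at zero. Join intervals whose overlap has positive length, with weight $a$ times that length.

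Attach $d$ leaves to each vertex on level $L$ by edges of weight $a_*=ab/d$. Here $d=k-j$ in the first case and $d=\lceil b\rceil$ in the second.

Every non-leaf vertex has upward weight at most $a$ and downward weight at most $ab$. Call it *regular* if both are equalities. Since $|b\lceil b^i\rceil-\lceil b^{i+1}\rceil|\le b$, at most $C$ vertices on each level are irregular. The total weight at any vertex is at most $1-q$.

The graph is bipartite and has maximum degree at most $\ell$. By Kőnig's edge-coloring theorem, its edges can be colored with $\ell$ colors so that edges sharing a vertex have different colors. Number the colors so that at least a fraction $1/\ell$ of the leaf edges have color $1$.

**(ii) An approximate null function.** Give each vertex on level $i$ the mass $w^i$ and the value $u_i=(-\rho)^i$. Put
$$\vartheta=\frac{1-w\rho}{1+w},\qquad\kappa=\frac{a_*\vartheta}{1-a_*}.$$
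Give each leaf the mass $w^L(1-\vartheta)/(\vartheta+\kappa)$ and the value $-\kappa u_L$. On every edge $e$ going down from level $i\le L$, the mass-weighted mean $\bar u_e$ of the two endpoint values is then $\vartheta u_i$.

With $\omega_e$ the weight of $e$, define
$$Mu(x)=u(x)-\sum_{e\ni x}\omega_e\{u(x)-\bar u_e\}.\tag{S5}$$
At a regular vertex on level $i$, (4) gives
$$Mu=qu_i+a\vartheta u_{i-1}+ab\vartheta u_i=u_i\{q-a\vartheta(1-b\rho)/\rho\}=0.$$
At a leaf, $Mu=\{-(1-a_*)\kappa+a_*\vartheta\}u_L=0$. At an irregular vertex on level $i$, $|Mu|\le C\rho^i$.

The total mass has order $(bw)^L$. After normalizing it to one, (S1) gives
$$\|Mu\|_1+\|u\|_2^2\le C(bw)^{-L}\sum_{i\ge0}\{(w\rho)^i+(bw\rho^2)^i\}\le C(bw)^{-L}.$$
Let $\mathcal L$ be the set of leaves whose edge has color $1$. It has probability at least $c$, and $u=-\kappa(-\rho)^L$ on it.

**(iii) Realization by missed visits.** Draw a vertex $x$ from the normalized masses. Independently, draw a uniformly random set $\zeta$ of edges. Let $\partial\zeta$ be the set of vertices of odd degree in $\zeta$, and let $\triangle$ denote symmetric difference. Let $\mathcal E_s$ be the set of edges whose color $i$ satisfies $s\notin r_i$. Define
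$$Z_s=\big(\{x\}\triangle\partial\zeta,\ \zeta\cap\mathcal E_s\big).$$
All the labels together determine $(x,\zeta)$.

The patterns are non-nested, so $r_i$ is nonempty and $\bigcup_{s\in r_i}\mathcal E_s$ consists exactly of the edges with color other than $i$. Two states $(x,\zeta)$ and $(x',\zeta')$ therefore agree on $r_i$ exactly when all edges of $\zeta\triangle\zeta'$ have color $i$ and
$$\partial(\zeta\triangle\zeta')=\{x\}\triangle\{x'\}.$$
Edges of one color are disjoint. So either the states are equal, or $\zeta\triangle\zeta'$ is a single edge of color $i$ joining $x$ to $x'$.

Thus the cell of $r_i$ containing $(x,\zeta)$ is a pair lying over the edge $e$ of color $i$ at $x$, if there is such an edge. Otherwise it is a single state. Let $\pi_{r_i}^0$ equal $\omega_e$ in the first case and zero in the second. This mechanism is MAR and has property 1. Its information operator acts on functions of $x$ by (S5), which gives property 2.

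Finally, let $s\notin r_1$, and let $y\in\mathcal L$ be a leaf with edge $e$. Then $e\in\mathcal E_s$, and $y\in\partial\zeta$ exactly when $e\in\zeta$. So $Z_s$ determines whether $x=y$. This completes property 3. $\square$

### S3.2 Proof of Theorem 2

First let all records be complete. Under one law, let all outcomes be zero. Under the other, let the treated endpoint equal $\epsilon^{-1/m}$ with probability $\epsilon$, and leave everything else unchanged. This pair gives $B_k(\epsilon)\ge\epsilon^{1-1/m}/2$, which suffices when $\gamma_k=1$.

Now let $\gamma_k<1$. Apply Lemma S6 with $\mathcal J=\{1,\dots,t\}$ and $t\notin r_1$, taking $X$ to be constant. Code each label $Z_s$ injectively as a number $Y_s\in[0,1]$. By property 3, we can do so with $|Y_t-\mathbb I_{\mathcal L}|\le(bw)^{-L}$.

Put $U=(u-\int u\,dP')/2$ and $P=(1+U)P'$. We have $|\int u\,dP'|=|\int Mu\,dP'|\le C(bw)^{-L}$, so $U>-1$ for large $L$. Lemma S5 gives control record laws with $\|Q_0-Q_0'\|\le C(bw)^{-L}$. Since $bw\rho>1$, for large $L$ we also have
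$$|\mathbb E_PY_t-\mathbb E_{P'}Y_t|\ge\frac12\Big|\int_{\mathcal L}u\,dP'\Big|-C(bw)^{-L}\ge c\rho^L.$$

Let $D_0$ be the point mass at a complete record with all outcomes zero. Set
$$Q_1=(1-\Delta)Q_0+\Delta D_0,\qquad Q_1'=(1-\Delta)Q_0'+\Delta D_0.$$
Assumption 3 holds for both laws, and $\|Q_1-Q_1'\|\le\|Q_0-Q_0'\|$. By (1), $\tau=-\Delta\mathbb E_PY_t$ and $\tau'=-\Delta\mathbb E_{P'}Y_t$.

Take the least $L$ with $C(bw)^{-L}\le2\epsilon$. Then
$$|\tau-\tau'|\ge c\Delta\rho^L=c\Delta(bw)^{-L\gamma_k}\ge c'\Delta\epsilon^{\gamma_k}$$
for a constant $c'>0$. The two lower bounds together prove the first assertion. Theorem 1 then gives (7). $\square$

### S3.3 Proof of Theorem 3

Apply Lemma S6 to the patterns $r_i\setminus\{t\}$ in $\mathcal J=\{2,\dots,t-1\}$. Let $\xi_1,\dots,\xi_{t-1}$ be fair signs and $N$ a standard normal variable, all independent of one another and of the labels. Take $X$ to be constant. With positive injective codes $\chi_s$, put
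$$Y_1=\xi_1u,\qquad Y_s=\xi_s\,\chi_s(Z_s,\xi_1)\quad(2\le s\le t-1).$$
Let $Y_t=N$ under $P'$, and let $Y_t=Y_1+N$ under $P$. Under both laws, each $Y_s$ with $s<t$ is symmetric about zero given its history. The last regression is linear with an independent normal error.

Assign to $r_i$ the probability that Lemma S6 gives to $r_i\setminus\{t\}$. This pattern reveals $\xi_1$, $Y_t$, the labels on $r_i\setminus\{t\}$, and some further independent signs. Under $P'$, therefore,
$$M(Y_1Y_t)=\xi_1Y_t\,Mu,$$
where $Mu$ on the right is given by (S5).

The likelihood ratio of $P$ to $P'$ is $1+U=\exp(Y_1Y_t-Y_1^2/2)$. Given $Y_1=y$, with $|y|\le1$,
$$\mathbb E_{P'}(U^2\mid y)=e^{y^2}-1\le2y^2,\qquad\mathbb E_{P'}\{(U-yY_t)^2\mid y\}=e^{y^2}-1-y^2\le y^4.$$
Hence $\|U\|_2^2\le2\|u\|_2^2$ and $\|U-Y_1Y_t\|_1\le\|u\|_2^2$. Since $M$ is an $L^1$ contraction,
$$\|MU\|_1\le\|Mu\|_1+\|u\|_2^2.$$
Lemma S5 now gives admissible mechanisms with $\|Q_0-Q_0'\|\le C(bw)^{-L}$.

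Use the same treatment records under both laws. Draw a trajectory from $P'$. Let the participant drop out after visit $1$ with probability $\Delta\mathbb I(Y_1>0)$, and complete the trial otherwise. The law of $Y_1$ is the same under $P$ and $P'$, and every control record contains $Y_t$. So the imbalance condition of Assumption 3 holds.

The control means are zero, and the treated completers contribute zero. A treated dropout is imputed as $0$ under $P'$ and as $Y_1$ under $P$. Thus
$$\tau'=0,\qquad\tau=\Delta\,\mathbb E(Y_1)_+=\tfrac12\Delta\|u\|_1\ge c\Delta\rho^L.$$
Multiply $Y_t$ by a constant depending on $m$ to meet the moment condition, and choose $L$ as in Section S3.2. This proves the lower bound. The matching upper bound follows from Theorem 1. $\square$
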